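# How Much Diagonal Dominance Removes the Asynchrony Penalty in Block Primal-Dual Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether diagonal dominance alone can make the asynchronous block primal-dual algorithm of Hendrickson and Hale converge exactly. Dominance is measured by the largest ratio of an off-diagonal row sum of the Hessian to its diagonal entry. We seek a threshold on this ratio that is valid for all constraint functions, regularization parameters, numbers of primal agents, and delays. For $m$ constraints, we show that a positive threshold exists and that it is $2^{-2^{\Theta(m)}}$. If primal messages may arrive out of order, the threshold falls to zero for every $m\ge2$. If the dual update is then centralized, it becomes exactly $1/(m+1)$. Convergence is local for general convex programs, and the original algorithm converges globally on sufficiently dominant quadratic programs. The main tool is a bound on the 2-variation of dual iterates that track a moving target, with a constant independent of conditioning.

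## I. Introduction

Large convex programs are often solved by giving each processor one block of variables and letting it work with outdated copies of the rest. Without functional constraints, a diagonally dominant Hessian makes this safe however long the delays are [4]. For linear iterations, the exact condition is due to Chazan and Miranker [5].

Functional constraints introduce multipliers. Applying the classical theory to the joint primal-dual iteration requires a dual regularization that is large relative to the constraint gradients, and this displaces the solution. Asynchronous dual decomposition avoids the difficulty by using the decomposed structure of the objective [6]. For coupled objectives, Hale, Nedić, and Egerstedt [3] use one central dual agent. Hendrickson and Hale [1], [2] distribute the multipliers among agents that compute asynchronously, while all agents still agree on their values.

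The error bounds in [1], [2] contain a term that does not decay, called the *asynchrony penalty*. It is attributed there to asynchronous dual computations. The simulations in [1] suggest that stronger diagonal dominance does not fully compensate for poor communication. In this paper we ask whether enough dominance removes the penalty, and how much is enough.

Our first contribution is to answer this question for the algorithm of [1]. An amount of dominance depending only on the number $m$ of constraints gives exact convergence. The amount required is doubly exponential in $m$. Our second contribution is to identify which features of the algorithm are responsible. Without in-order delivery, no amount suffices even for two constraints. With a central dual agent, delivery order can be arbitrary and the required factor is exactly $m+1$. Distributing the dual update is thus very costly in the worst case, although centralizing it does not by itself guarantee convergence.

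The closest mathematical work concerns products of projections. Kirchheim, Kopecká, and Müller [7], [8] bound the displacement of a point under such a product in terms of its loss of squared norm, independently of the angles between the subspaces. In our setting, that corresponds to primal copies that never change. We need a bound for copies that change with arbitrary delays, and we prove one directly. Our first counterexample uses Paszkiewicz's device of turning a vector with projections onto slightly tilted subspaces [9], [10]. We combine it with a way of reusing one relation twice that is familiar from quantifier elimination [11]. The other counterexamples adapt the replay argument of [5].

Section II states the problem. Section III gives the algorithm, the main theorem, and the counterexamples. Section IV proves convergence, Section V evaluates examples, and Section VI concludes.

## II. Background and Problem Statement

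**Problem 1.** Given $h:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and a product of closed intervals $X=X_1\times\dots\times X_n$, minimize $h(x)$ subject to $g(x)\le0$ and $x\in X$. ◊

As in [1], we fix $\delta>0$ and seek the saddle point over $X\times\mathbb R^m_+$ of
$$L_\delta(x,\mu)=h(x)+\mu^Tg(x)-\tfrac\delta2|\mu|^2 .$$

**Assumption 1.** The functions $h,g_1,\dots,g_m$ are convex and $C^2$. There is a saddle point $(\hat x,\hat\mu)$ with $\hat x$ interior to $X$ and $g_c(\hat x)\ne0$ for all $c$. △

Since $\hat\mu_c=\max\{g_c(\hat x),0\}/\delta$, the last condition is strict complementarity.

**Assumption 2.** The matrix $H=\nabla_x^2L_\delta(\hat x,\hat\mu)$ has positive diagonal, and its *coupling ratio* satisfies
$$\theta:=\max_i\sum_{j\ne i}|H_{ij}|/H_{ii}<1. \qquad\triangle$$

These assumptions make the saddle point unique.

**Problem 2.** Determine how small $\theta$ must be for the asynchronous algorithm to converge to $(\hat x,\hat\mu)$, whatever $n$, $\delta$, and the $m$ constraints are. ◊

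## III. Asynchronous Primal-Dual Algorithm

### A. Statement of Algorithm

Primal agent $i$ owns $x_i$ and dual agent $c$ owns $\mu_c$. Fix $B>\max_c\hat\mu_c$, a primal step-size $0<\gamma\le1/\max_iH_{ii}$, and a dual step-size $\rho>0$.

**Algorithm 1.**

*Step 0.* All agents start from the same $x(0)\in X$ and $\mu(0)\in[0,B]^m$. Set $k_0=0$.

*Step 1.* At the times $k\in K^i$, and only then, primal agent $i$ updates
$$x_i(k+1)=\Pi_{X_i}\big[x_i(k)-\gamma\nabla_{x_i}L_\delta(x^i(k),\mu(k))\big].$$
Here $x^i_j(k)=x_j(\tau^i_j(k))$, with $0\le\tau^i_j(k)\le k$ and $\tau^i_i(k)=k$.

*Step 2.* The shared vector $\mu$ changes only at times $k_1<k_2<\cdots$. At time $k_{t+1}$, one or more dual agents $c$ update
$$\mu_c(k_{t+1})=\Pi_{[0,B]}\big[\mu_c(k_t)+\rho\,(g_c(x^{c,t})-\delta\mu_c(k_t))\big].$$
Each entry $x^{c,t}_i$ equals $x_i(k+1)$ for some $k\in K^i$ with $k_t\le k<k_{t+1}$.

Thus a dual agent waits for primal values computed with the current multipliers. A *schedule* is a choice of all update times and delays that satisfies the following.

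**Assumption 3.** Every agent updates infinitely often, and $\tau^i_j(k)\to\infty$ for all $i,j$. △

### B. Dominance Thresholds

We compare three classes of schedules.

- *Ordered:* every $\tau^i_j$ is nondecreasing. This covers Algorithm 2 of [1].
- *Unordered:* no further condition is imposed, as in the totally asynchronous model of [4].
- *Centralized:* the $\tau^i_j$ are unrestricted, but all dual agents update together from the same primal values.

**Definition 1.** Algorithm 1 is *exact* on an instance, for a class of schedules, if the following holds for every admissible $\gamma$ and all sufficiently small $\rho$. For each neighborhood of $(\hat x,\hat\mu)$ there is a smaller one from which every run in the class stays in the first and converges to $(\hat x,\hat\mu)$.

Small dual steps are permitted by the rule $0<\rho<2\delta/(\delta^2+2)$ of [2]. Let $\theta_m^{\rm ord}$, $\theta_m^{\rm un}$, and $\theta_m^{\rm cen}$ be the infimum of $\theta$ over the instances with $m$ constraints, and any $n$ and $\delta$, on which Algorithm 1 is not exact for the respective class.

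**Theorem 1.** There is an absolute constant $p$ such that:

1. $\theta_m^{\rm ord}\ge2^{-2^{pm}}$ for all $m$, and $\theta_m^{\rm ord}\le2^{\,1-2^{\lfloor m/2\rfloor-2}}$ for $m\ge8$. Also $\theta_1^{\rm ord}=1/2$.
2. $\theta_m^{\rm un}=0$ for $m\ge2$.
3. $\theta_m^{\rm cen}=1/(m+1)$ for all $m$.

*Proof:* Theorems 2 and 3 below give the upper bounds, and Theorem 6 gives the lower bounds. For $m=1$, every schedule is centralized. ∎

### C. Counterexamples

The examples are linearly constrained quadratic programs that also satisfy Assumptions 1–4 of [1].

**Theorem 2.** Let $m\ge8$ and $\theta=2^{\,1-2^{\lfloor m/2\rfloor-2}}$, or let $m=1$ and $1/2<\theta<1$. There is a quadratic program with these values of $m$ and $\theta$ that has the following property. For all small $\delta$, all admissible $\gamma$, and all small $\rho$, there are ordered runs that stay arbitrarily close to the saddle point and do not converge. In these runs, every message is computed with the current multipliers and delivered instantly.

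**Theorem 3.** Let $0<\theta<1$. If $m\ge2$, some quadratic program with $m$ constraints and ratio $\theta$ makes Algorithm 1 inexact for unordered schedules, for all small $\delta$. For any $m$, the same holds for centralized schedules if $\theta>1/(m+1)$.

*Proofs:* These are given in the appendix. ∎

### D. Glossary of Notation

- $|u|$ is the Euclidean norm, and $|u|_W=(u^TWu)^{1/2}$ for $W\succeq0$.
- $V(f;I)=\sup\big(\sum_l|f(t_{l+1})-f(t_l)|^2\big)^{1/2}$, over increasing times in $I$, is the 2-variation of a sequence $f$. We omit $I$ when it is the whole domain.
- $[\![f]\!]=\big(\sum_iV(f_i)^2\big)^{1/2}$. Thus $V(f)\le[\![f]\!]$.

## IV. Convergence

In-order delays cannot increase 2-variation. We show that the dual agents amplify it by a factor depending only on $m$. A small coupling ratio then makes the total variation $V$ of a run finite, which forces convergence.

### A. Variation of Sequences

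**Lemma 1.**

(a) $V$ is a seminorm, it does not increase under a nondecreasing change of time, and $V(f)^2\le4\sum_t|f(t)|^2$.

(b) Divide the domain into intervals $I_l=[t_l,t_{l+1}]$. Let $\bar f=(f(t_l))_l$ and $v^2=\sum_lV(f;I_l)^2$. Then $v\le V(f)\le V(\bar f)+3v$.

(c) If a matrix sequence $M$ and a vector sequence $f$ both start at zero, then $V(Mf)\le2V(M)V(f)$, using the Frobenius norm for $M$.

(d) If $f(t+1)=(1-\beta_t)f(t)+\beta_ty(t)$ with $\beta_t\in[0,1]$, then $V(f)\le V(y)+|f(0)-y(0)|$.

*Proof:* Parts (a) and (c), and the first inequality of (b), follow from the definition and the triangle inequality. For the second inequality, subtract $f(t_l)$ on each $[t_l,t_{l+1})$. In any partition, squared increments of the remainder total at most $v^2$ within these intervals and at most $4v^2$ between them.

In (d), $f$ is the mean of a random sequence that jumps to $y(t)$ with probability $\beta_t$ and otherwise stays put. Each realization is a nondecreasing time change of $f(0),y(0),y(1),\dots$, and $V$ is convex. ∎

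**Lemma 2.** Let the vectors $q_1,\dots,q_J$ take at most $C$ values, and let $\sigma^2=\sum_l|q_{l+1}-q_l|^2$. Then $V(q)\le C\sigma$. For any $f_1,\dots,f_{J+1}$, the partial sums of $\sum_l\langle q_l-q_1,f_{l+1}-f_l\rangle$ have 2-variation at most $C\sigma V(f)$.

*Proof:* Take a minimum spanning tree on the values, rooted at $q_1$. Then $q_l-q_1=\sum_e\chi_e(l)d_e$, where $d_e$ is the vector of edge $e$ and $\chi_e(l)\in\{0,1\}$ records whether $e$ lies on the path to $q_l$.

An edge is a shortest segment across the cut it defines. Hence $|q_{l+1}-q_l|\ge|d_e|$ whenever $\chi_e$ changes. If it changes $n_e$ times, then $V(\chi_ed_e)=\sqrt{n_e}\,|d_e|\le\sigma$.

On any interval $I$, the contribution of $e$ to the partial sums consists of at most $n_e$ non-overlapping increments of $\langle d_e,f\rangle$. By Cauchy–Schwarz it is at most $\sigma V(f;I)$. Apply Lemma 1(b) and sum over the edges. ∎

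### B. Dual Updates with a Moving Target

**Theorem 4.** Let $a_1,\dots,a_m$ be unit vectors in a Euclidean space, let $y$ be any finite sequence, and let
$$z(t+1)=z(t)+\alpha_t\,a_{c_t}a_{c_t}^T\big(y(t)-z(t)\big),\qquad\alpha_t\in[0,1].\tag{1}$$
For every choice of the indices $c_t$,
$$V(z)\le\Gamma_m\big(|y(0)-z(0)|+V(y)\big),$$
where $\Gamma_m=2^{2^{p_1m}}$ and $p_1$ is an absolute constant.

We prove this after two lemmas. By projecting onto the span of the $a_c$, we may work in $\mathbb R^d$ with $d\le m$. Fix the $c_t$ and $\alpha_t$, and put $w=y-z$. For $I=[s,t]$, let $\Phi_I$ be the matrix taking $w(s)$ to $w(t)$ when $y$ is constant.

Throughout this subsection $C\ge m+1$. We write $a\lesssim b$ if $a\le C^qb$ for an absolute constant $q$, and likewise for the semidefinite order.

**Definition 2.** A matrix $W\succeq0$ is a *$C$-gauge* for $I=[s,t]$ if

- (G1) $|u|_W^2\le C\big(|u|^2-|\Phi_Iu|^2\big)$ for all $u$, and
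- (G2) $V(\langle u,z\rangle;I)\le C|u|_W\big(|w(s)|_W+V(y;I)\big)$ for all $u$, $y$, and $z(s)$.

By (G1), $\|W\|\le C$. Summing (G2) over an orthonormal basis gives
$$V(z;I)+V(w;I)\lesssim|w(s)|_W+V(y;I).\tag{2}$$
By linearity, the cases of constant $y$ and of $w(s)=0$ yield
$$|u-\Phi_Iu|\lesssim|u|_W,\qquad|w(t)-\Phi_Iw(s)|\lesssim V(y;I).\tag{3}$$

**Lemma 3.** If $W_1,W_2$ are $C$-gauges for $I_1=[r,s]$ and $I_2=[s,t]$, then $W_1+W_2$ is a $C^{O(1)}$-gauge for $[r,t]$.

*Proof:* By (3), $|u|_{W_2}\lesssim|\Phi_{I_1}u|_{W_2}+|u|_{W_1}$. Adding (G1) for the two intervals gives (G1) for their union. By (2), $|w(s)|_{W_2}\lesssim|w(r)|_{W_1+W_2}+V(y;I_1)$. The variation on the union is at most the sum of the two variations, so (G2) follows. ∎

The next lemma joins any number of intervals at a cost independent of that number.

**Lemma 4.** Let $I_1,\dots,I_J$ be consecutive intervals with $C$-gauges $W_l$. Let $Q_l\preceq CW_l$ be orthogonal projections taking at most $C$ values. Put $P_l=\mathrm{Id}-Q_l$, $Q_0=Q_1$, and
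$$R_l=P_lW_lP_l+(Q_l-Q_{l-1})^2,\qquad R=\sum_{l\le J}R_l .$$
Then $Q_l\lesssim Q_1+R$ for all $l$. There is an absolute $p_0$ such that, if $\operatorname{tr}R\le C^{-p_0}$, then $Q_1+R$ is a $C^{O(1)}$-gauge for the union $I$.

*Proof:* Lemma 2 applied to $Q_lu$ gives $|(Q_l-Q_1)u|\le C|u|_R$, which proves the first claim.

Let $\bar z=(z_l)$ and $\bar w=(w_l)$ list the values at the $J+1$ endpoints. Set
$$Y=V(y;I),\qquad Z=V(\bar z),\qquad\varepsilon^2=\operatorname{tr}R,$$
$$s_l=|w_l|_{W_l}+V(y;I_l),\qquad S^2=\sum_ls_l^2,\qquad r^2=\sum_l|w_l|_{R_l}^2 .$$
By (2) and $|w_l-w_1|\le Z+Y$,
$$|Q_lw_l|+|w_{l+1}-w_l|\lesssim s_l,\qquad\big|r-|w_1|_R\big|\le\varepsilon(Z+Y).\tag{4}$$
No implied exponent below depends on $p_0$. We may therefore absorb terms with a factor $\varepsilon$ by choosing $p_0$ large.

*(i) Variation at the endpoints.* In $\langle u,z_{l+1}-z_l\rangle$, write $u=P_lu+(Q_l-Q_1)u+Q_1u$. By (G2) and Cauchy–Schwarz, the first parts have absolute sum at most $C|u|_RS$. Lemma 2 bounds the second parts. Thus
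$$V(\langle u,\bar z\rangle)\le C|u|_R(S+Z)+|Q_1u|\,V(Q_1\bar z).\tag{5}$$
We have $V(Q_1\bar z)\le Y+V(Q_1\bar w)$. With $Q_{J+1}=Q_J$,
$$Q_1w_l=Q_lw_l-(Q_l-Q_1)w_1-(Q_l-Q_1)(w_l-w_1).$$
The first sequence has variation $\lesssim S$, by (4) and Lemma 1(a). The second has variation at most $C|w_1|_R$, by Lemma 2. That lemma also gives $V((Q_l)_l)\le C\varepsilon$, so the third has variation at most $2C\varepsilon(Z+Y)$, by Lemma 1(c). Summing (5) over a basis and absorbing $\varepsilon Z$ gives
$$Z\lesssim S+Y+|w_1|_R.\tag{6}$$

*(ii) Property (G1).* Let $y$ be constant. Adding (G1) over the intervals gives $S^2\le C(|w_1|^2-|w_{J+1}|^2)$. By (4), $|P_lw_l|_{W_l}\lesssim s_l$, and for $l\ge2$,
$$|(Q_l-Q_{l-1})w_l|\le|Q_lw_l|+|Q_{l-1}w_{l-1}|+|w_l-w_{l-1}|\lesssim s_l+s_{l-1}.$$
Hence $r\lesssim S$. Now (4) and (6) give $|w_1|_R\lesssim S+\varepsilon|w_1|_R$. It follows that $|w_1|_{Q_1+R}\lesssim S$, which proves (G1).

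*(iii) Property (G2).* Let $y$ be arbitrary. Put $q_l=Q_lw_l$ and $f_l=w_{l+1}-\Phi_{I_l}w_l$. For $l<J$,
$$q_{l+1}=Q_l\Phi_{I_l}q_l+Q_l(\Phi_{I_l}-\mathrm{Id})P_lw_l+Q_lf_l+(Q_{l+1}-Q_l)w_{l+1}.$$
By (G1) and $Q_l\preceq CW_l$, the first term has norm at most $(1-C^{-2})^{1/2}|q_l|$. By (3), the other terms have $\ell^2$ norm $\lesssim r+Y$ as sequences in $l$. Hence $\|q\|_{\ell^2}\lesssim|q_1|+r+Y$.

Since $|w_l|_{W_l}\lesssim|q_l|+|w_l|_{R_l}$, the same bound holds for $S$. Combining it with (4) and (6), and absorbing $\varepsilon Z$, gives
$$S+Z\lesssim|w_1|_{Q_1+R}+Y.$$
By (5), $V(\langle u,\bar z\rangle)\lesssim|u|_{Q_1+R}(S+Z)$. Finally, Lemma 1(b) gives
$$V(\langle u,z\rangle;I)\le V(\langle u,\bar z\rangle)+3CS\max_l|u|_{W_l},$$
and $|u|_{W_l}\lesssim|u|_R+|Q_lu|\lesssim|u|_{Q_1+R}$. ∎

*Proof of Theorem 4:* For $j=0,\dots,d+1$, we construct a number $C_j$, a set $\mathcal B_j$ of at most $C_j$ vectors, a set $\mathcal Q_j$ of at most $C_j$ orthogonal projections of rank $j$, and a division of time into intervals such that:

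- each interval has a $C_j$-gauge $W=\sum_{b\in\mathcal B_j}\omega_bbb^T$ with all $\omega_b\ge0$;
- for each interval except the last, some $Q\in\mathcal Q_j$ satisfies $Q\preceq C_jW$.

For $j=0$, use single steps, with $W=\alpha_ta_{c_t}a_{c_t}^T$, $Q=0$, and $C_0=m+1$.

Given stage $j$, put $C=C_j$ and group its intervals from left to right. Call the first unused interval $I_1$. Take the largest $J\ge0$ such that $I_1,\dots,I_J$ exclude the last interval and satisfy $\operatorname{tr}R\le C^{-p_0}$. The group is $I_1,\dots,I_{J+1}$. By Lemmas 3 and 4, it has the $C^{O(1)}$-gauge
$$W'=Q_1+R+W_{J+1},$$
read as $W_1$ if $J=0$.

Let $\mathcal B_{j+1}$ consist of the vectors $b$ and $b-Qb$ and the columns of $Q$ and $Q-Q'$, for $b\in\mathcal B_j$ and $Q,Q'\in\mathcal Q_j$. This set has $C^{O(1)}$ elements, and $W'$ has the required form.

Suppose the group does not contain the last interval. Then $R^+=R+R_{J+1}$ has trace above $C^{-p_0}$. We have $Q_l\lesssim W'$ for all $l\le J+1$. Also $R_{J+1}\lesssim W_{J+1}+Q_{J+1}+Q_J$, so $R^+\lesssim W'$. Since the projections have equal rank,
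$$\operatorname{tr}P_l(Q_l-Q_{l-1})^2P_l=j-\operatorname{tr}Q_lQ_{l-1}=\tfrac12\operatorname{tr}(Q_l-Q_{l-1})^2 .$$
Therefore $\sum_{l\le J+1}\operatorname{tr}P_lR_lP_l>C^{-p_0}/2$.

One of the at most $C$ values $P=\mathrm{Id}-Q$ of $P_l$ thus satisfies $\operatorname{tr}PW'P\gtrsim1$. Hence some $\tilde b=\sqrt{\omega_b}\,b$ in the expansion of $W'$ has $|P\tilde b|\gtrsim1$. Note that $\tilde b\tilde b^T\preceq W'$ and $|\tilde b|\lesssim1$. For $e=Pb/|Pb|$,
$$|\langle e,u\rangle|\lesssim|\langle\tilde b,u\rangle|+|\tilde b||Qu|\lesssim|u|_{W'} .$$
So $Q+ee^T\lesssim W'$. This projection has rank $j+1$ and is determined by the pair $(Q,b)$, so there are $C^{O(1)}$ possibilities. This completes the step, with $C_{j+1}=C_j^{O(1)}$.

No projection has rank $d+1$, so the final stage has a single interval. The theorem follows from (2) and $C_{d+1}\le(m+1)^{2^{O(m)}}$. ∎

### C. Global Convergence for Quadratic Programs

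From here on, $O(\cdot)$ hides constants that depend only on the problem, $\delta$, and $\gamma$.

**Theorem 5.** Let $h$ be quadratic, $g(x)=Ax-b$, and $X=\mathbb R^n$. Let Assumption 2 hold with $\theta\le1/(5m\Gamma_m)$. For every $\delta>0$ and all small $\rho$, every ordered run converges to $(\hat x,\hat\mu)$ from every initial point.

*Proof:* Move the origin to the unique solution of the linear system $\nabla L_\delta=0$, whose multipliers need not be nonnegative. Replace $x$ by $D^{1/2}x$ and $A$ by $AD^{-1/2}$, where $D$ is the diagonal of $H$. Put $N=\mathrm{Id}-D^{-1/2}HD^{-1/2}$ and $\gamma_i=\gamma H_{ii}\in(0,1]$. A primal update becomes
$$x_i(k+1)=(1-\gamma_i)x_i(k)+\gamma_i\big(y_i(k)-(A^T\mu(k))_i\big),\qquad y_i(k)=\sum_jN_{ij}x^i_j(k).\tag{7}$$
Let $A_c$ be row $c$ of $A$. Put $a_c=(A_c^T,\sqrt\delta e_c)\in\mathbb R^{n+m}$ and $z=\sum_c\mu_ca_c=(A^T\mu,\sqrt\delta\mu)$.

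Fix a finite horizon. List the dual updates one at a time, breaking ties arbitrarily, and index $z$ by this list. Let $U=[\![x]\!]+V(z)$ and $E_0=|x(0)|+|\mu(0)|$.

*(i) Primal agents.* The matrix $(|N_{ij}|)$ is symmetric and similar to a nonnegative matrix with row sums at most $\theta$. Its norm is therefore at most $\theta$. Since delays are ordered, $[\![y]\!]\le\theta[\![x]\!]$.

Write $x=v-\zeta$, where $v$ and $\zeta$ follow the averaging in (7) with inputs $y$ and $A^T\mu$, respectively, and $\zeta(0)=A^T\mu(0)$. If $P$ projects onto the span of the $a_c$, then $V(z_i)\le|Pe_i|V(z)$, so $[\![z]\!]\le\sqrt m\,V(z)$. Lemma 1(d) gives
$$[\![v]\!]\le\theta[\![x]\!]+O(E_0),\qquad[\![x]\!]\le[\![v]\!]+\sqrt m\,V(z).\tag{8}$$

*(ii) Dual agents.* Projection onto an interval only shortens a step. Agent $c$ therefore adds $\rho\alpha r$ to $\mu_c$, where $\alpha\in[0,1]$ and
$$r=A_cx^{c,t}-\delta\mu_c=\langle a_c,\tilde y-z\rangle,\qquad\tilde y=(x^{c,t}+A^T\mu,\,0).$$
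Here $\mu$ and $z$ are taken just before the update in the list. For $\rho\max_c|a_c|^2\le1$, this is a recursion of the form (1). We begin the list with a step of length zero at which $\tilde y=(v(0),0)$.

Sample $v$ and $\zeta$ at the same times as $x^{c,t}$. Then $\tilde y=(v^{c,t}+\eta,0)$, where $\eta=A^T\mu-\zeta^{c,t}$ measures primal lag. The differences $v^{c,t}-v(k_t)$ have $\ell^2$ norm at most $\sqrt m[\![v]\!]$. Lemma 1(a) and Theorem 4 give
$$V(z)\le\Gamma_m\big(3\sqrt m\,[\![v]\!]+2\|\eta\|_{\ell^2}\big)+O(E_0).\tag{9}$$

*(iii) Primal lag.* On $[k_t,k_{t+1}]$, the quantity $|\zeta_i(k)-(A^T\mu(k_t))_i|$ is nonincreasing. It is multiplied by $1-\gamma_i$ at least once, because dual agents wait for fresh values. It starts at zero and can grow only when $\mu$ changes. Summing a geometric series gives $\|\eta\|_{\ell^2}=O(\Delta)$, where $\Delta^2$ is the sum of the squared dual steps.

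Divide the updates of agent $c$ into maximal stretches on which $r\ge0$ or $r<0$. On each stretch $\mu_c$ is monotone, so its squared steps sum to at most $\rho\max|r|$ times its net change in absolute value. The signs of $r$ alternate between stretches. The maxima of $|r|$ therefore have $\ell^2$ norm at most $V(r)+\sup|r|=O(U+E_0)$. The net changes have $\ell^2$ norm at most $V(z)/\sqrt\delta$. By Cauchy–Schwarz, $\Delta=O(\sqrt\rho\,(U+E_0))$.

*(iv) Conclusion.* Since $\theta(1+3m\Gamma_m)\le4/5$, inequalities (8) and (9) give $U=O(\sqrt\rho\,U+E_0)$. For small $\rho$, then, $U=O(E_0)$ uniformly in the horizon and the schedule.

A sequence of finite 2-variation converges. By Assumption 3, the limit is fixed by every agent's update. It is thus the unique saddle point over $\mathbb R^n\times[0,B]^m$ in the original coordinates, which is $(\hat x,\hat\mu)$. ∎

**Remark 1.** The bound on $U$ confines all runs from a bounded set of initial points to a bounded set. For those initial points, Theorem 5 also holds when $X$ is a sufficiently large compact box.

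### D. Local Convergence for Convex Programs

**Theorem 6.** Let Assumptions 1–3 hold. Algorithm 1 is exact (a) for ordered schedules if $\theta\le1/(5m\Gamma_m)$, and (b) for centralized schedules if $\theta<1/(m+1)$.

*Proof:* Move the origin to $(\hat x,\hat\mu)$ and rescale as before. Call constraint $c$ *binding* if $g_c(\hat x)>0$ and *slack* otherwise. Form $A$ from the gradients of the binding constraints at $\hat x$, and form $z$ from their multipliers. The quantity $E_0$ includes all multipliers.

Given $\varepsilon>0$, choose a cube about the origin on which:

- the projections for primal variables and binding multipliers are inactive;
- an update of a slack multiplier lowers it by at least a fixed amount or sets it to zero;
- $\nabla L_\delta$ differs from its linearization by an $\varepsilon$-Lipschitz map.

Choose a smaller cube from which one time step cannot leave the first. Follow a run up to its first exit from the smaller cube. All delayed copies then lie in the larger one. Slack multipliers decrease, so their size and variation are $O(E_0)$.

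Equation (7) still holds once the primal remainder and the slack multipliers' terms are added to $y$. The residual of a binding constraint gains a remainder $\psi_c(x^{c,t})$. We place $\psi_c/\sqrt\delta$ in the extra coordinate of $\tilde y$ belonging to $c$, and hold it constant between that agent's updates.

(a) These changes add $O(\varepsilon U+E_0)$ to $[\![y]\!]$ and $V(\tilde y)$. The preceding proof gives $U=O((\sqrt\rho+\varepsilon)U+E_0)$. Hence $U=O(E_0)$ for small $\rho$ and $\varepsilon$. A run with small $E_0$ never exits, and it converges to the saddle point as before.

(b) Replace $V(f)$ by $\sup|f|$ in the definitions of $[\![\cdot]\!]$ and $U$. Without any ordering of delays,
$$[\![v]\!]\le\theta[\![x]\!]+O(\varepsilon U+E_0),\qquad[\![x]\!]\le[\![v]\!]+[\![z]\!].$$
Treat each simultaneous dual update as one step $z\mapsto z+\rho G(\tilde y-z)$, where $G=\sum_ca_ca_c^T$. Each step has size $O(\rho U)$, so the lag is also $O(\rho U)$. Thus $\sup|\tilde y|\le[\![v]\!]+O((\rho+\varepsilon)U)$.

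Let $u_j$ be an orthonormal eigenbasis of $G$ on the span of the $a_c$. It has at most $m$ elements. For small $\rho$, each step replaces $\langle u_j,z\rangle$ by a convex combination of itself and $\langle u_j,\tilde y\rangle$. Therefore
$$[\![z]\!]\le\sum_j\sup|\langle u_j,z\rangle|\le m\sup|\tilde y|+O(E_0).$$
It follows that $[\![x]\!]\le(m+1)\theta[\![x]\!]+O((\rho+\varepsilon)U+E_0)$. Again $U=O(E_0)$, and runs with small $E_0$ never exit.

By Assumption 3, each averaging recursion forgets its initial value, old copies leave use, and slack multipliers reach zero. The same inequalities therefore hold with upper limits in place of suprema and without $E_0$. They force all these upper limits to vanish. ∎

## V. Numerical Example

The following values come from the formulas in the appendix, with $\delta=0.001$ as in [1]. Consider
$$h(x)=\tfrac12(x_1^2+x_2^2)-0.6x_1x_2-g(x),\qquad g(x)=(x_1+x_2)/\sqrt2 .$$
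The Hessian is diagonally dominant, with $\theta=0.6$. Alternate long periods in which only the primal agents communicate with long periods in which each communicates only with the dual agent. Near the saddle point, one such round multiplies the dual error by about $-\theta/((1-\theta)(1+\delta))\approx-1.4985$.

Theorem 1 separates the three classes quickly as $m$ grows.

| $m$ | 1 | 10 | 12 | 16 | 20 |
|---|---|---|---|---|---|
| $\theta^{\rm cen}_m$ | $1/2$ | $1/11$ | $1/13$ | $1/17$ | $1/21$ |
| $\theta^{\rm ord}_m$ | $1/2$ | $\le2^{-7}$ | $\le2^{-15}$ | $\le2^{-63}$ | $\le2^{-255}$ |
| $\theta^{\rm un}_m$ | $1/2$ | $0$ | $0$ | $0$ | $0$ |

These are worst cases. The ordered examples for large $m$ use very ill-conditioned constraints, very small $\delta$, and long adversarial schedules. They are consistent with the good behavior observed in [1] under random communication.

## VI. Conclusion

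Diagonal dominance can remove the asynchrony penalty without enlarging the regularization or bounding delays. With distributed multipliers, this requires in-order delivery and, in the worst case, doubly exponential dominance. With a central dual agent, any factor above $m+1$ suffices. It remains open whether the convergence is global for non-quadratic programs, and how much in-order delivery improves the centralized threshold.

## Appendix

Every example has the form
$$h(x)=\tfrac12x^THx-\mathbf 1^TAx,\qquad g(x)=Ax,\qquad H=\mathrm{Id}-N,$$
where $A$ has full row rank and $X$ is a box about the origin. At $\delta=0$ the saddle point is $(0,\mathbf 1)$. Assumption 1 therefore holds for small $\delta$, and Algorithm 1 is linear near the saddle point. Below, $x$ and $\mu$ denote deviations from that point. Adding constraints $g_c\equiv-1$ increases $m$ without changing an example.

### A. Producing Many Lines from Few Hyperplanes

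Let $P_L$ denote orthogonal projection onto $L$. Call a finite family $\mathcal L$ of subspaces of a space $E$ *$(m,d)$-realizable* if the following holds for every inner product on $E$ and every $\varepsilon>0$. There are $m$ linear hyperplanes in the orthogonal sum $E\oplus\mathbb R^d$ such that each $P_L\oplus0$, $L\in\mathcal L$, is within $\varepsilon$ of a product of projections onto them.

**Lemma 5.** Let $M=2^{2^s}$. The lines $\{(u,v):v=tu\}$, $t=0,\dots,M-1$, are $(2s+2,2s)$-realizable.

*Proof:* We use four operations on an $(m,d)$-realizable family.

1. *Intersections* of members are realizable at no cost, because $(P_LP_{L'})^j\to P_{L\cap L'}$ [12].
2. Intersections of members with a *new hyperplane* $F$ can be added by raising $m$ by one. Use $F\oplus\mathbb R^d$ and the same limit.
3. *Preimages* under a linear surjection are realizable at no cost. Split off the kernel orthogonally and add it to every hyperplane.
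4. *Deleting a coordinate* raises $d$ by one, provided the deletion $\pi$ is injective on each member. Multiply that coordinate by $\eta>0$. This isomorphism preserves realizability. As $\eta\to0$, a basis of the scaled $L$ tends to a basis of $\pi L\oplus0$, so the projections converge.

The case $s=0$ consists of two hyperplanes in the plane. Assume the claim for $s$, and use coordinates $(u,v,w,q)$. By operation 3, the hyperplanes $q=tu$ are realizable. Intersect them separately with the two new hyperplanes $q=w$ and $Mq=v-w$, and delete $q$. This gives all the planes $w=tu$ and $v-w=Mt'u$.

Intersect one plane of each kind and delete $w$. We obtain the lines $v=(t+Mt')u$, whose slopes are $0,\dots,M^2-1$. Both deletions are injective, since the deleted coordinate is determined by $u$ on each member. ∎

### B. Proof of Theorem 2

Let $m=n=2s+2$ with $s\ge3$, so that $\theta=2/\sqrt M$. Change coordinates in the plane so that the lines of Lemma 5 have slopes $(t-\frac{M-1}2)/\sqrt M$. Successive angles are at most $1/\sqrt M$. The remaining angle, through the vertical, is at most $4\sqrt M/(M-1)$. These angles sum to $\pi$, so their squares sum to less than $8/\sqrt M$. The product $\kappa$ of their cosines satisfies
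$$1-2\theta<\kappa<1.$$

Rotate the plane so that the first line is spanned by $e=(e_1+e_2)/\sqrt2$. Projecting onto the lines in order and returning to the first gives $-\kappa ee^T$. Powers of this matrix tend to zero. Thus some $m$ hyperplanes in $\mathbb R^m$ have products $\Phi_+$ and $\Phi_-$ as close as desired to $-\kappa ee^T$ and $0$.

Both products have norm below one. Each therefore uses every hyperplane, and the unit normals are independent. Take these normals as the rows of $A$, and let $N=\theta(e_1e_2^T+e_2e_1^T)$.

We use two phases. Each is a limit of linear maps produced by finite schedules of the kind described in the theorem.

- *Exchange.* With $\mu$ fixed, the primal agents repeatedly update and exchange values. All values and copies tend to $\xi=-H^{-1}A^T\mu$.
- *Relax $c$.* The primal copies, and hence $y$, are frozen. The primal agents settle at $x=y-A^T\mu$, agent $c$ updates, and this is repeated. For $\rho\le1/(1+\delta)$, the limit satisfies $A_cx=\delta\mu_c$.

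The limits do not depend on $\gamma$ or $\rho$, and they are continuous at $\delta=0$. There, Relax $c$ projects $x$ onto hyperplane $c$.

A *round* consists of Exchange, the Relax phases that form a product $\Phi$, and another Exchange. Describe the state by $(\xi,\nu)$, where $\nu$ lists the deviations of $x$ and its copies from $\xi$. At $\delta=0$, the Relax phases have $y=N\xi$ and end with $A^T\mu=(N-\Phi)\xi$. The round therefore maps
$$(\xi,\nu)\mapsto\big(H^{-1}(\Phi-N)\xi,\,0\big).$$

For $\Phi=-\kappa ee^T$ and $\Phi=0$, these maps are symmetric. They have the common eigenvector $(e,0)$, with eigenvalues
$$-\frac{\kappa+\theta}{1-\theta}<-1\qquad\text{and}\qquad-\frac\theta{1-\theta}\in(-1,0).$$
On its orthogonal complement, both have norm $\theta/(1+\theta)$, which is smaller than either modulus.

Let $a$ be the coordinate along $(e,0)$, and consider the cone in which the orthogonal component has norm at most $|a|$. Any sufficiently close pair of linear maps preserves this cone. On it, the first map multiplies $|a|$ by a factor in a compact subset of $(1,\infty)$, and the second by a factor in a compact subset of $(0,1)$. We obtain such a pair from finite rounds by choosing first $A$, then a small $\delta$, and then long phases.

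Start at $a_0(e,0)$ with $a_0>0$. Run the first round when $|a|\le a_0$ and the second otherwise. Then $|a|$ stays between positive multiples of $a_0$, and every round changes it by at least a fixed fraction. The run does not converge. All intermediate states are bounded by a multiple of $a_0$, so no projection becomes active when $a_0$ is small. Every round involves every agent and link, so Assumption 3 holds.

For $m=1$, take $n=2$, the same form of $N$, and $A=e^T$. Then $\xi$ is a multiple of $e$. A round with one Relax phase multiplies it by $-\theta/((1-\theta)(1+\delta))$, which is below $-1$ for small $\delta$. Replacing that phase by a single dual update gives the factor $1-\rho(\delta+1/(1-\theta))$, which lies in $(0,1)$ for small $\rho$. The same argument applies. ∎

### C. Proof of Theorem 3

Pair the primal agents. Let $N_{ij}=\theta$ for partners and $N_{ij}=0$ otherwise. In both examples below, $A$ has no zero column. Regard $y$ in (7) as a free input, and consider the following property.

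> $(*)$ For each $i$, some finite schedule in the class and some input with all $|y_j(k)|\le1$ drive the zero state to a state with $|x_i|>1/\theta$.

We first show that $(*)$, for all small $\rho$, rules out exactness. Suppose the algorithm were exact. Runs starting near the saddle point would then remain in a bounded region where it is linear.

Choose a small $\mu(0)$ such that no entry of $A^T\mu(0)$ vanishes, and let $x(0)=\eta A^T\mu(0)$ with $\eta>0$ small. One primal update reverses every sign. This gives a first stage in which every $x_j$ takes a value at least $r$ and a value at most $-r$, for some $r>0$.

Given such a stage, run a long synchronous period followed by the schedule in $(*)$ for $i$. The final $x_i$ is $\sum_{j,k}\omega_j(k)y_j(k)$ plus a contribution from the starting state. The sum $\sum|\omega_j(k)|$ exceeds $1/\theta$ by a fixed margin. The starting state contributes as little as desired, by Theorem 6(b) applied with $N=0$.

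By reusing its partner's values from the previous stage, agent $j$ can give $y_j(k)$ either sign with magnitude at least $\theta r$. Matching the signs of $\omega_j(k)$ yields $x_i\ge r$, and the opposite choice yields $x_i\le-r$. Doing both for each $i$ forms the next stage. Each stage reuses only values from the one before, so Assumption 3 holds. The run does not converge, a contradiction.

It remains to verify $(*)$. Its inequality is strict, so we may let the primal agents settle at $x=y-A^T\mu$ before each dual update.

*Unordered schedules.* Let $n=m=2$, and let $A$ have rows $(1,\pm\theta/2)$. The dual agents alternate, with $y=(1,0)$ for the first and $y=(-1,0)$ for the second. This is under-relaxed Gauss–Seidel for $(AA^T+\delta\,\mathrm{Id})\mu=(1,-1)^T$. It converges to $\mu=(1,-1)^T/(\theta^2/2+\delta)$, where
$$|x_2|=\frac{\theta}{\theta^2/2+\delta}>\frac1\theta\qquad\text{if }\delta<\theta^2/2 .$$
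To obtain $(*)$ for both coordinates, we rotate this construction and narrow its angle. Put $u_\pm=(1,\pm1)^T/\sqrt2$, take the rows $(u_+\pm\frac\theta4u_-)^T$, and use the inputs $y=\pm u_+$. The same iteration now converges to
$$A^T\mu=\frac{\theta/2}{\theta^2/8+\delta}\,u_- .$$
Set $y=0$ and let the primal agents settle. As $\delta\to0$, both $|x_i|$ tend to $2\sqrt2/\theta$. Thus $(*)$ holds for small $\delta$.

*Centralized schedules.* Let $n=2^m$, and choose orthonormal vectors $u_1,\dots,u_m$ with entries $\pm1/\sqrt n$. Let $A$ have rows $\sigma_ju_j^T$, where $\sigma_j=\varepsilon^{m-j}$. Take $\delta\le\varepsilon\sigma_1^2$ and $\rho\le1/2$. With $b_j=\sigma_j\mu_j$, we have $x=y-\sum_jb_ju_j$, and a dual update is
$$b_j\mapsto\big(1-\rho(\sigma_j^2+\delta)\big)b_j+\rho\sigma_j^2\langle u_j,y\rangle .$$

Fix $i$ and put $s_j=-\operatorname{sign}(u_j)_i$. For $j=1,\dots,m$ in turn, apply $y=s_j\sqrt n\,u_j$ for $\lceil1/(\rho\varepsilon\sigma_j^2)\rceil$ dual updates. Phase $j$ brings $b_j$ to $s_j\sqrt n\,(1-o(1))$ as $\varepsilon\to0$, uniformly in $\rho$ and $\delta$.

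The later phases have $\langle u_j,y\rangle=0$ and last at most $2m\varepsilon/(\rho\sigma_j^2)$ updates in total. They change $b_j$ by a fraction $o(1)$. Finally, set $y=\mathbf 1$ and let the primal agents settle. Then $x_i=1+m-o(1)$, which exceeds $1/\theta$ for small $\varepsilon$. ∎
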